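\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\lca}{lca}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{x^{\mathrm{lo}}}
\newcommand{\hi}{x^{\mathrm{hi}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The effective number of parameters of a species tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
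\maketitle

\begin{abstract}
The generalized Akaike information criterion of Mitchell, Allman and Rhodes replaces the dimension of a model by an effective number of parameters, which they computed for species trees on three taxa. We ask what this number is for $N$ taxa, when the topology is estimated along with the $N-2$ edge lengths. We answer the question to leading order in $N$ for the Gaussian limit of the multispecies coalescent around the star tree, and for least squares fitting of ultrametrics. Outside narrow transition windows, the answer is twice the logarithm of the number of binary resolutions of an \emph{effective tree}. This tree maximizes that same quantity minus its squared distance from the generating tree. In particular, the star tree has $(2+o(1))N\log N$ effective parameters and is asymptotically least favorable. As edges lengthen, the effective number of parameters may fall gradually or abruptly, but it always exceeds $N-2$.
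\end{abstract}

\section{Introduction}

The Akaike information criterion (AIC) \citep{akaike} charges a model twice its dimension. Near a singularity of the parameter space this charge can be wrong, and Mitchell, Allman and Rhodes \citep{MAR} proposed the generalized criterion
\begin{equation}\label{eq:aicg}
\text{AICg}=-2\log L(\widehat\theta_n)+2k_e,\qquad
k_e=\E\left\{n(\bar{\mathcal Z}_n-\theta_0)^T\mathcal I(\theta_0)(\widehat\theta_n-\theta_0)\right\}.
\end{equation}
Here $\bar{\mathcal Z}_n$ is the mean of $n$ observations, $\theta_0$ is the generating parameter, $\mathcal I$ is the Fisher information, and $\widehat\theta_n$ is the maximum likelihood estimate. The quantity $k_e$ is the \emph{effective number of parameters}.

Their main singular example, model $T3$, describes gene tree topologies under the multispecies coalescent on a three-taxon species tree of unknown topology. It has one parameter, but $k_e=1+\frac{3\sqrt3}{4\pi}\approx1.41$ at the star tree. They also introduce the lower and upper \emph{least favorable} bias corrections, the infimum and supremum of $2k_e$ over the model, for use when $\theta_0$ is unknown.

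We ask what becomes of these quantities on $N$ taxa. How many parameters is an estimated topology worth, how does this depend on the generating tree, and which tree is least favorable?

\smallskip

We work in the Gaussian model obtained as $n\to\infty$ around the star tree. Let $H(\omega)$ be twice the logarithm of the number of binary resolutions of a tree $\omega$, and let $\|\cdot\|$ measure Mahalanobis distance. Informally, our main result (Theorem~\ref{thm:main}) says that at a generating tree $\mu$,
\begin{equation}\label{eq:informal}
k_e(\mu)\approx H(\omega),\qquad\text{where $\omega$ maximizes}\quad H(\omega)-\|\omega-\mu\|^2 .
\end{equation}
The error is $o(N\log N)$, uniformly in $\mu$, provided the weight of $H$ in the maximization is allowed to vary by $o(1)$. We deduce that the upper least favorable correction is $(4+o(1))N\log N$, and that the star tree attains it asymptotically. The lower one is the AIC correction $2(N-2)$, which no tree attains.

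\smallskip

Jhwueng et al.\ \citep{jhwueng} found that the AIC tends to underestimate its target when a phylogenetic topology is unknown, and Susko and Roger \citep{susko} examined other failures of information criteria in phylogenetics. Likelihood ratio tests near the singularity of $T3$ are treated in \citep{MAR19}. Least squares tree fitting has been studied geometrically in \citep{fahey}, around polytomies in \citep{davidson}, and under Gaussian errors in \citep{gascuel}. To our knowledge, the growth of $k_e$ with $N$ has not been determined before, even at the star tree.

In a Gaussian model, $k_e$ is the covariance form of degrees of freedom \citep{efron}. Hansen and Sokol \citep{hansen} showed that a search among models makes a nonnegative contribution to it, and Tibshirani \citep{tibshirani} computed this contribution for subset selection with orthogonal predictors. Penalties proportional to the logarithm of the number of models are familiar from \citep{foster,birge}.

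Counting models does not suffice here, however. A union bound over topologies gives only $k_e\le(4+o(1))N\log N$, twice the true maximum. This loss is unavoidable for general sets. If a model consists of the origin and $M$ orthogonal vectors of length $(2-\delta)\sqrt{2\log M}$, with $0<\delta<2$, then $k_e\sim(4-2\delta)\log M$ at the origin. Formula~\eqref{eq:informal} resembles Chatterjee's variational description of least squares risk on a convex set \citep{chatterjee}, but tree space is not convex. Our proof rests on two of its special features. The coordinatewise minimum of two trees is a tree, and the number of trees that nearly refine a given tree is controlled by that tree's automorphism group.

\smallskip

Section~\ref{sec:defs} sets up the Gaussian model and relates it to the coalescent. Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:examples} evaluates the formula on three kinds of tree, and Section~\ref{sec:practice} treats least favorable corrections and model selection. The appendices contain the coalescent calculation and the derivations for two of the examples.

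\section{Definitions, assumptions and tree models}\label{sec:defs}

\subsection{Definitions}

A \emph{topology} on the taxa $[N]=\{1,\dots,N\}$, $N\ge3$, is a collection $T$ of subsets, called \emph{clades}, of sizes between $2$ and $N-1$, any two of which are nested or disjoint. Its \emph{nodes} are the clades, the singletons and the root $[N]$. The \emph{children} of a node are the maximal nodes strictly inside it. A node with three or more children is a \emph{polytomy}, and a topology without polytomies is \emph{binary}. The \emph{star} has no clades.

We write $\lca_T(C)$ for the smallest node containing a nonempty set $C$. Permutations of $[N]$ act on topologies. Their orbits are \emph{shapes}, and the stabilizer of $T$ is $\Aut T$.

Vectors are indexed by unordered pairs of distinct taxa, and $|x|$ is the Euclidean norm. Let $\one_C$ be the indicator of the pairs inside $C$, with $\one=\one_{[N]}$. Put
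\[
\U=\{u: u_{ij}\ge\min(u_{ik},u_{jk})\text{ for all distinct }i,j,k\}.
\]
By the usual correspondence between ultrametrics and trees \citep{semple}, $\U$ consists of the vectors
\begin{equation}\label{eq:tree}
u=c\one+\sum_{C\in T}b_C\one_C,\qquad c\in\mathbb R,\quad b_C>0,
\end{equation}
and this representation is unique. We call $u$ a \emph{tree} with topology $T$ and edge lengths $b_C$. When $c=0$, the entry $u_{ij}$ is the distance from the root to $\lca_T(\{i,j\})$. Let $L_T$ be the span of $\one$ and the $\one_C$, $C\in T$, so that $\dim L_T\le N-1$. It is immediate from its definition that $\U$ is closed under coordinatewise minima.

Let $B$ be the row sum map, $(Bx)_i=\sum_{j\ne i}x_{ij}$. Let $P_0$ and $P$ be the orthogonal projections onto $\mathbb R\one$ and onto the range of $B^T$. The matrix $BB^T$ has diagonal entries $N-1$ and all other entries $1$. Inverting it gives
\begin{equation}\label{eq:P}
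P=\frac{B^TB}{N-2}-\frac{2\,\one\one^T}{(N-1)(N-2)},\qquad\text{so}\qquad |Px|^2\le\frac{|Bx|^2}{N-2}.
\end{equation}

We write $\ell=\log N$. In asymptotic statements $N$ is sufficiently large, and implied constants are absolute unless stated otherwise.

\subsection{Assumptions}

\begin{assump}\label{ass1}
The information matrix is $J=I-(1-\rho)P-\rho P_0$, where $\frac14\le\rho\le1$.
\end{assump}

\begin{assump}\label{ass2}
The observation is $z=J^{1/2}\mu+\xi$, where $\mu\in\U$ and $\xi\sim\mathcal N(0,I)$. The model for its mean is $\mathcal M_0=J^{1/2}\U$.
\end{assump}

Put $\|x\|^2=x^TJx$ and $G(x)=\xi^TJ^{1/2}x$. Both ignore multiples of $\one$. We always have $\|x\|\le|x|$, and $|x|\le2\|x\|$ when $x\perp\one$.

The set $\mathcal M_0$ is a finite union of closed polyhedral cones of dimension $N-2$. The maximum likelihood estimate $\widehat\mu$ attains
\[
\Lambda(\mu)=\max_{\nu\in\U}\left\{2G(\nu-\mu)-\|\nu-\mu\|^2\right\},
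\]
the likelihood ratio statistic against the generating tree. Note that $0\le\Lambda(\mu)\le|\xi|^2$. Almost every point has a unique nearest point in a closed set, so $\widehat\mu$ is almost surely unique up to a multiple of $\one$. The effective number of parameters is
\[
k_e(\mu)=\E\,G(\widehat\mu-\mu).
\]

\begin{example}[Three taxa]
For $N=3$, the set $\mathcal M_0$ consists of three coplanar half-lines meeting at equal angles. This is model $T3$ at its singularity, for which $k_e(0)=1+\frac{3\sqrt3}{4\pi}$ \citep{MAR}.
\end{example}

\subsection{Two tree models}

In the \emph{species tree model}, one lineage is sampled from each taxon, and we observe $n$ independent rooted gene tree topologies from the multispecies coalescent. The parameters are the species tree topology and its internal edge lengths in coalescent units. The vector $\bar{\mathcal Z}_n$ records the gene tree frequencies, and the multinomial likelihood is maximized over the closure of the model.

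\begin{prop}\label{prop:msc}
Fix $N\ge4$, and set
\begin{gather*}
q=\frac1{N-1}\prod_{k=1}^{N-2}\left(1+\frac1{k^2}\right),\\
\lambda=\binom N2\left(q+\frac{2(1-q)}{(N-2)(N-3)}\right),\qquad
\rho=\frac1\lambda\binom N2\left(q-\frac{2(1-q)}{N-2}\right).
\end{gather*}
Then $\frac14\le\rho\le1$. If $\mu=\sum_C b_C\one_C\in\U$ and the generating species tree has edge lengths $b_C/\sqrt{n\lambda}$, then the effective number of parameters in \eqref{eq:aicg} converges to $k_e(\mu)$ as $n\to\infty$.
\end{prop}

The proof is in Appendix~\ref{app:msc}. As $N\to\infty$, Euler's product for $\sinh$ gives $\lambda\sim N\sinh(\pi)/(2\pi)$ and $\rho\to1-2\pi/\sinh\pi\approx0.456$.

In the \emph{least squares model}, an ultrametric $-\mu$ is observed with independent standard normal errors and is fitted by least squares over $-\U$. The direction $\one$ splits off as one linear parameter. The effective number of parameters is therefore exactly $1+k_e(\mu)$, with $\rho=1$. No limit in $n$ is involved.

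\section{A variational formula for the bias correction}\label{sec:main}

\begin{definition}[Effective tree]
If the non-singleton nodes $v$ of $T$ have $c_v$ children, then $\prod_v(2c_v-3)!!$ binary topologies contain $T$. Put
\[
H(T)=2\sum_v\log\,(2c_v-3)!!,
\]
and write $H(\omega)=H(T)$ when $\omega\in\U$ has topology $T$. For $s>0$, let
\[
\Psi_s(\mu)=\max_{\omega\in\U}\left\{sH(\omega)-\|\omega-\mu\|^2\right\}.
\]
Any maximizer $\omega_s=\omega_s(\mu)$ is an \emph{effective tree} for $\mu$ at weight $s$.
\end{definition}

Contracting an edge can only add resolutions. Hence $H$ is upper semicontinuous, and the maximum is attained.

\begin{theorem}\label{thm:main}
Let $\varepsilon=(\log\ell/\ell)^{1/4}$. Under Assumptions~\ref{ass1} and~\ref{ass2}, uniformly in $\mu\in\U$ and $\rho$,
\begin{equation}\label{eq:main1}
\E\Lambda(\mu)=\Psi_1(\mu)+O(\varepsilon^2N\ell),
\end{equation}
and, for any choices of effective trees,
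\begin{equation}\label{eq:main2}
H(\omega_{1-\varepsilon})-O(\varepsilon N\ell)\le k_e(\mu)\le H(\omega_{1+\varepsilon})+O(\varepsilon N\ell).
\end{equation}
\end{theorem}

After two counting lemmas, we prove the two inequalities in \eqref{eq:main1} separately and then deduce \eqref{eq:main2}. Note that $\varepsilon^2N\ell=N\sqrt{\ell\log\ell}$.

\subsection{Counting topologies}

\begin{lemma}\label{lem:aut}
There are at most $16^N$ shapes. Every topology satisfies $H(T)\le2N\ell$ and $\bigl|H(T)-2\log|\Aut T|\bigr|\le7N$.
\end{lemma}

\begin{proof}
Ordering the children of every node and forgetting the labels produces a plane tree with at most $2N-2$ edges. Such a tree is determined by its depth-first walk, so there are at most $16^N$ of them. This bounds the number of shapes.

The group $\Aut T$ acts freely on the $\prod_vc_v!$ orderings, and distinct orbits give distinct plane trees. Thus $1\le\prod_vc_v!/|\Aut T|\le16^N$. Also $2^{1-c}c!\le(2c-3)!!\le2^{c-1}c!$ and $\sum_v(c_v-1)=N-1$. These give the comparison with $\Aut T$, since $10\log2<7$. Finally, the total number of binary topologies is $(2N-3)!!\le(N-1)^{N-1}$.
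\end{proof}

We measure how far $T$ is from containing $S$ by
\[
d(S,T)=\sum_{C\in S}|\lca_T(C)\setminus C|.
\]
The map $C\mapsto\lca_T(C)$ is the one used to reconcile gene trees with species trees \citep{goodman}.

\begin{lemma}\label{lem:count}
Let $R$ be a positive integer and $M_R=(e(R+2))^{2N}$.
\begin{enumerate}
\item[(a)] For each $T$, at most $M_R$ topologies $S$ satisfy $d(S,T)\le RN$.
\item[(b)] For each $S$, at most $16^NM_R|\Aut S|$ topologies $T$ satisfy $d(S,T)\le RN$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We encode $S$. Fix an ordering of the non-singleton nodes of $T$ by nondecreasing size. List the clades of $S$ as $C_1,C_2,\dots$ in the order of the nodes $D_k=\lca_T(C_k)$, breaking ties by increasing size. Every clade then comes after its subclades. The sequence $(D_k)$ is determined by a multiset of at most $N-2$ elements from a set of at most $N-1$, so it has at most $4^N$ possible values.

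At step $k$, the maximal sets among the singletons and $C_1,\dots,C_{k-1}$ partition $[N]$. Each block is either a child of $C_k$ or disjoint from $C_k$. Go through the blocks contained in $D_k$ in order of their least elements, and write $1$ for each child of $C_k$ and $0$ for each other block. The resulting binary string and the sequence $(D_k)$ determine $C_1,C_2,\dots$ in turn.

Each node is a child at most once, so the string has at most $2N$ ones. Step $k$ writes at most $|D_k\setminus C_k|$ zeros, so there are at most $RN$ zeros. Append symbols until both bounds are attained, which does not affect decoding. The number of codes is at most
\[
4^N\binom{(R+2)N}{2N}\le(e(R+2))^{2N}.
\]

(b) Fix a shape, and suppose that $k$ topologies $T$ of this shape have $d(S,T)\le RN$. Since $d$ is invariant under simultaneous relabeling, the same is true for each of the $N!/|\Aut S|$ relabelings of $S$. Counting the resulting pairs by their second entry and using (a) gives $kN!/|\Aut S|\le N!M_R$. Now sum over shapes.
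\end{proof}

\subsection{The upper bound}

The next lemma turns Euclidean closeness into a bound on $d$, once short edges have been removed. Inequalities between vectors are coordinatewise.

\begin{lemma}\label{lem:prune}
For each $u\in\U$ there is a tree $\omega\le u$ with $|u-\omega|^2\le N$ whose topology $S$ has the following property. If $\nu\in\U$ has topology $T$ and $\nu\ge\omega$, then
\[
d(S,T)\le2\ell\,|\nu-\omega|^2.
\]
\end{lemma}

\begin{proof}
For $|C|\ge2$, write $u[C]$ for the minimum of $u$ over pairs inside $C$. Keep the root of $u$, and visit its clades from the root downward. Keep $C$ if
\[
u[C]-u[C']\ge(\ell|C|)^{-1/2},
\]
where $C'$ is the smallest kept node strictly containing $C$. Set $\omega_{ij}=u[C]$, where $C$ is the smallest kept node containing $i$ and $j$. Then $\omega\in\U$, its topology $S$ consists of the kept clades, and its edge lengths satisfy $b_C^2|C|\ge1/\ell$.

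If $C_{ij}$ is the smallest node of $u$ containing $i$ and $j$, then $0\le u_{ij}-\omega_{ij}\le(\ell|C_{ij}|)^{-1/2}$. For fixed $i$, at most $k-1$ taxa $j\neq i$ have $|C_{ij}|\le k$. Hence $\sum_j1/|C_{ij}|\le\sum_{k=2}^N1/k\le\ell$, and $|u-\omega|^2\le N$.

Now let $\nu\ge\omega$. For an ordered pair $(i,j)$, let $\mathcal C_{ij}$ be the set of $C\in S$ with $i\in C$ and $j\in\lca_T(C)\setminus C$. This set is a chain. If it is nonempty, its smallest element $C_0$ satisfies
\[
\nu_{ij}\ge\nu[\lca_T(C_0)]=\nu[C_0]\ge\omega[C_0]
=\omega_{ij}+\sum_{\substack{C\in S\\ C\supseteq C_0,\ j\notin C}}b_C .
\]
In every case, then, $\nu_{ij}-\omega_{ij}\ge\sum_{C\in\mathcal C_{ij}}b_C$. Squaring and summing over ordered pairs gives
\[
2|\nu-\omega|^2\ge\sum_{C\in S}b_C^2\,|C|\,|\lca_T(C)\setminus C|\ge d(S,T)/\ell.\qedhere
\]
\end{proof}

The positive and negative parts of a vector are orthogonal in the Euclidean metric. For the metric $J$ we obtain a substitute by cutting slightly above zero.

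\begin{lemma}\label{lem:cut}
Let $r>0$, $|x|\le r$ and $\tau=\ell r/N$. Put $\lo=\min(x,\tau\one)$ and $\hi=x-\lo$. Then $(\lo)^TJ\hi\ge-O(r^2/\ell)$.
\end{lemma}

\begin{proof}
Both parts have Euclidean norm at most $r$. We have $\hi\ge0$, and $\lo=\tau$ on the support of $\hi$. Moreover $|\one^T\lo|\le Nr$ and $\one^T\hi\le r^2/\tau=Nr/\ell$. By \eqref{eq:P},
\[
(\lo)^TJ\hi=\sum_{i<j}\hi_{ij}(\tau-a_i-a_j)+O(r^2/\ell),\qquad a=\frac{1-\rho}{N-2}B\lo .
\]
For $N\ge6$ we have $a_i\le\frac34\cdot\frac{N-1}{N-2}\tau\le\frac{15}{16}\tau$. So $\tau-a_i-a_j$ is at least $-\tau$, and it is negative only if both $a_i$ and $a_j$ exceed $\tau/16$. Since $|a|^2=O(r^2/N)$, the number of indices with $a_i>\tau/16$ is $k=O(N/\ell^2)$. By Cauchy--Schwarz, the sum is at least $-\tau k|\hi|\ge-O(r^2/\ell)$.
\end{proof}

\begin{prop}\label{prop:upper}
For every $\mu\in\U$, we have $\E\Lambda(\mu)\le\Psi_1(\mu)+O(N\sqrt{\ell\log\ell})$.
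\end{prop}

\begin{proof}
For a subspace $V$, let $\chi(V)=\sup\{G(x):x\in V,\ \|x\|\le1\}$. Its square is chi-squared with at most $\dim V$ degrees of freedom, and Gaussian concentration \citep{BLM} gives
\[
\Pr\left(\chi(V)>\sqrt{\dim V}+\sqrt{2t}\right)\le e^{-t}.
\]
Let $T_0$ be the topology of $\mu$, let $R=\lceil\ell^5\rceil$, and put $\mathcal S=\{S:d(S,T_0)\le RN\}$. Let $\eta$ be a sufficiently large constant multiple of $\sqrt{N\log\ell}$. With probability at least $1-3e^{-N}$,
\begin{align}
\chi(L_T+L_{T_0})&\le2\sqrt{N\ell}&&\text{for all }T,\label{eq:e1}\\
\chi(L_S+L_{T_0})&\le\eta&&\text{for all }S\in\mathcal S,\label{eq:e2}\\
\chi(L_S+L_T)&\le\sqrt{H(S)}+\eta&&\text{for all }S\in\mathcal S\text{ and }T\text{ with }d(S,T)\le RN.\label{eq:e3}
\end{align}
These follow from Lemmas~\ref{lem:aut} and~\ref{lem:count} by union bounds, taking $t-N$ equal to $\log(16^NN!)$, $\log M_R$ and $\log(16^NM_R^2|\Aut S|)$, respectively. Since $\Lambda(\mu)\le|\xi|^2$, the complementary event contributes $O(1)$ to $\E\Lambda(\mu)$, by Cauchy--Schwarz. Assume from now on that \eqref{eq:e1}--\eqref{eq:e3} hold.

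Let $T$ be the topology of $\widehat\mu$, and choose its additive constant so that $x=\widehat\mu-\mu$ is orthogonal to $\one$. Since $\Lambda(\mu)\ge0$, we have $\|x\|^2\le2G(x)$. Then \eqref{eq:e1} gives $|x|\le2\|x\|\le r$, where $r=8\sqrt{N\ell}$. With the notation of Lemma~\ref{lem:cut},
\[
u=\mu+\lo=\min(\widehat\mu,\ \mu+\tau\one)
\]
is a tree. Apply Lemma~\ref{lem:prune} to $u$ to obtain $\omega$ and $S$. The trees $\widehat\mu$ and $\mu+\tau\one$ both lie above $\omega$, at Euclidean distance at most $N\tau+r+\sqrt N=O(\ell r)$. Hence $d(S,T)$ and $d(S,T_0)$ are $O(N\ell^4)$, and so both are at most $RN$.

Write $x=y+y'$, where
\[
y=\omega-\mu\in L_S+L_{T_0},\qquad y'=\widehat\mu-\omega\in L_S+L_T.
\]
These vectors are within $\sqrt N$ of $\lo$ and $\hi$, respectively. Lemma~\ref{lem:cut} therefore gives $y^TJy'\ge-O(N\sqrt\ell)$. By \eqref{eq:e2} and \eqref{eq:e3},
\begin{align*}
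\Lambda(\mu)&=2G(y)+\left\{2G(y')-\|y'\|^2\right\}-\|y\|^2-2y^TJy'\\
&\le2\eta\|y\|+\left(\sqrt{H(S)}+\eta\right)^2-\|y\|^2+O(N\sqrt\ell).
\end{align*}
Both $\|y\|$ and $\sqrt{H(S)}$ are $O(\sqrt{N\ell})$. The last line is thus at most $H(\omega)-\|\omega-\mu\|^2+O(N\sqrt{\ell\log\ell})$, as required.
\end{proof}

\subsection{The lower bound}

Group the children of each node of a topology $S$ according to the shape of the subtree they carry. Call the groups \emph{families}, and their elements \emph{members}. If $g$ denotes the number of members of a family, then $|\Aut S|=\prod g!$, with the product taken over all families.

Put $m=\lceil\ell\rceil$. A family is \emph{usable} if $g\ge m^2$ and each member has fewer than $m^2$ taxa. Members of usable families are pairwise disjoint. Indeed, if one strictly contained another, it would contain the parent of the latter, which has at least $m^2$ taxa. In particular $\sum_{\text{usable}}g\le N$. We claim that
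\begin{equation}\label{eq:usable}
H(S)\le2\sum_{\text{usable}}g\log g+O(N\log\ell).
\end{equation}
There are fewer than $2N$ members in all, so families with $g<m^2$ contribute at most $2N\log m^2$ to $\log|\Aut S|$. The nodes with at least $m^2$ taxa form a rooted tree with at most $N/m^2$ leaves. Hence the other unusable families have $\sum(g-1)\le N/m^2$, and they contribute $O(N)$. Lemma~\ref{lem:aut} now gives \eqref{eq:usable}.

We resolve the usable families greedily. A similar incremental search is used to find large submatrices of a Gaussian matrix in \citep{gamarnik}.

\begin{prop}\label{prop:lower}
For all $\mu,\omega\in\U$,
\[
\E\Lambda(\mu)\ge H(\omega)-\|\omega-\mu\|^2-O\left(N\log\ell+\|\omega-\mu\|\sqrt{N\log\ell}\right).
\]
\end{prop}

\begin{proof}
Consider a usable family of $\omega$, with $g$ members of $p$ taxa each. For distinct members $A,A'$, put
\[
\xi_{AA'}=\frac1p\sum_{i\in A,\ j\in A'}\xi_{ij}.
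\]
These variables, indexed by unordered pairs, are independent and standard normal. Independently of $\xi$, choose uniformly at random $m$ disjoint ordered \emph{layers}, numbered $0,\dots,m-1$, of $h=\lfloor g/m\rfloor\ge m$ members each.

Build $h$ \emph{chains} $(A_0,\dots,A_{m-1})$ one after another. In each chain, $A_0$ is the first unused member of layer $0$. For $k=1,\dots,m-1$, take $A_k$ to be the unused member $A$ of layer $k$ with the largest \emph{score} $k^{-1/2}\sum_{j<k}\xi_{A_jA}$. No variable $\xi_{AA'}$ is inspected twice. Given the past, the scores compared at each step are therefore independent and standard normal.

Let $a_j$ be the expected maximum of $j$ independent standard normals, and put $t=h^{-1}\sum_{j=1}^ha_j$. The selected scores have total expectation $h(m-1)t$. The $a_j$ are nonnegative and increasing, and satisfy the standard estimate $2\log j-O(\log\log j)\le a_j^2\le2\log j$ for large $j$. Since $t\ge(1-1/\log h)a_{\lceil h/\log h\rceil}$, we obtain
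\begin{equation}\label{eq:t}
2\log g-O(\log\ell)\le t^2\le2\ell.
\end{equation}

Put $w_k=t/(p\sqrt k)$ for $1\le k<m$, and $w_m=0$. Let $X$ be the sum, over all chains in all usable families, of
\[
\sum_{k=1}^{m-1}(w_k-w_{k+1})\one_{A_0\cup\dots\cup A_k}.
\]
The coefficients are nonnegative, and the new clades are compatible with each other and with those of $\omega$. Thus $\omega+X\in\U$. Taking $\nu=\omega+X$ in the definition of $\Lambda$ gives
\begin{equation}\label{eq:trial}
\E\Lambda(\mu)\ge2\E G(X)-\E|X|^2-\|\omega-\mu\|^2-2\|\omega-\mu\|\,|\E X|.
\end{equation}

Write $X=X'+X''$, where $X'$ is supported on pairs between members and $X''$ on pairs within members. In a chain, $X'$ equals $w_k$ between $A_j$ and $A_k$ for $j<k$, and $X''$ equals $w_{\max(k,1)}$ within $A_k$. The chain contributes $(m-1)t^2$ to $|X'|^2$, and it contributes $t$ times the sum of its selected scores to $\xi^TX'$. Therefore
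\[
\E\,\xi^TX'=|X'|^2=\Sigma,\qquad\text{where}\quad\Sigma=\sum_{\text{usable}}h(m-1)t^2.
\]
As $(1-2/m)g\le h(m-1)\le g$, equations \eqref{eq:usable} and \eqref{eq:t} give
\[
H(\omega)-O(N\log\ell)\le\Sigma\le2N\ell .
\]
Entries of $\xi$ within members are never inspected, so $\E\,\xi^TX''=0$. Each of the at most $N/m$ chains contributes $O(\ell\log m)$ to $|X''|^2$. Hence $|X''|^2=O(N\log\ell)$, and $|X|^2=\Sigma+O(N\log\ell)$.

Next, every taxon belongs to at most $m^3$ pairs in the support of $X$. By \eqref{eq:P}, $|PX|^2\le2m^3|X|^2/(N-2)=O(\ell^4)$. Since $|G(X)-\xi^TX|\le|P\xi|\,|PX|$ and $\E|P\xi|^2=N$, we have $\E G(X)=\Sigma+O(\ell^2\sqrt N)$.

Finally, by symmetry, $\E X'$ is constant on the pairs between members of any one family. The support of $X'$ occupies a fraction at most $(m-1)/(g-1)\le1/m$ of those pairs. Cauchy--Schwarz gives $|\E X'|^2\le\Sigma/m\le2N$, and so $|\E X|=O(\sqrt{N\log\ell})$. Substituting these estimates into \eqref{eq:trial} proves the result.
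\end{proof}

\subsection{From the likelihood ratio to the bias correction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $\omega=\mu$ shows that $\Psi_s(\mu)\ge0$. Hence
\begin{equation}\label{eq:near}
\|\omega_s-\mu\|^2\le sH(\omega_s)\le2sN\ell.
\end{equation}
Proposition~\ref{prop:upper}, and Proposition~\ref{prop:lower} with $\omega=\omega_1$, now give \eqref{eq:main1}.

For $\frac12\le s\le2$, put
\[
\Gamma(s)=\E\max_{\nu\in\U}\left\{2\sqrt s\,G(\nu-\mu)-\|\nu-\mu\|^2\right\}.
\]
Since $\U$ is a cone, $\Gamma(s)=s\,\E\Lambda(\mu/\sqrt s)$ and $\Psi_s(\mu)=s\Psi_1(\mu/\sqrt s)$. Thus $\Gamma(s)=\Psi_s(\mu)+O(\varepsilon^2N\ell)$. Using $\widehat\mu$ as a candidate in $\Gamma(s)$, and $\omega_s$ as a candidate in $\Psi_1(\mu)$, gives
\[
\Gamma(s)-\Gamma(1)\ge2(\sqrt s-1)k_e(\mu),\qquad
\Psi_s(\mu)-\Psi_1(\mu)\le(s-1)H(\omega_s).
\]
It follows that
\[
2(\sqrt s-1)k_e(\mu)\le(s-1)H(\omega_s)+O(\varepsilon^2N\ell).
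\]
Take $s=1\pm\varepsilon$ and divide by $2(\sqrt s-1)$, reversing the inequality when $s<1$. The coefficient of $H(\omega_s)$ becomes $(\sqrt s+1)/2=1+O(\varepsilon)$. Since $H\le2N\ell$, this is \eqref{eq:main2}.
\end{proof}

\begin{remark}
The two bounds in \eqref{eq:main2} agree outside narrow windows. Multiplying the sample size by $t^2$ replaces $\mu$ by $t\mu$, and we may take $\omega_s(t\mu)=t\omega_{s/t^2}(\mu)$. The number $H(\omega_s)$ is a subgradient of the convex function $s\mapsto\Psi_s(\mu)$. So it is nondecreasing in $s$, with total increase at most $2N\ell$. The gap $H(\omega_{1+\varepsilon}(t\mu))-H(\omega_{1-\varepsilon}(t\mu))$ therefore has integral $O(\varepsilon N\ell)$ with respect to $\log t$. By Markov's inequality,
\[
k_e(t\mu)=H(\omega_1(t\mu))+O(\sqrt\varepsilon\,N\ell)
\]
for all $\log t$ outside a set of measure $O(\sqrt\varepsilon)$.
\end{remark}

\section{Applications of the formula to example trees}\label{sec:examples}

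\subsection{The star tree}

At the star tree the error term can be improved.

\begin{prop}\label{prop:star}
$k_e(0)=\E\Lambda(0)=2N\log N+O(N\log\log N)$.
\end{prop}

\begin{proof}
Optimality of $\widehat\mu$ along its own ray gives $G(\widehat\mu)=\|\widehat\mu\|^2=\Lambda(0)$. The lower bound is Proposition~\ref{prop:lower} with $\omega=\mu=0$. For the upper bound, $\Lambda(0)$ is at most the largest of the variables $\chi(L_T)^2$ over binary $T$, and each is chi-squared with $N-2$ degrees of freedom. Jensen's inequality, applied to $\exp\{\frac12(1-1/\ell)\Lambda(0)\}$, gives
\[
(1-1/\ell)\,\E\Lambda(0)\le2\log\,(2N-3)!!+(N-2)\log\ell.\qedhere
\]
\end{proof}

\subsection{Caterpillar trees}

A binary tree has $H=0$, but its effective tree may contain large polytomies. On a caterpillar, the bias correction interpolates gradually.

\begin{prop}\label{prop:cat}
Let $\mu=b\sum_{k=2}^{N-1}\one_{[k]}$, where $b=N^{-1/2-\alpha}$ and $0\le\alpha\le1$. Then, uniformly in $\alpha$,
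\[
k_e(\mu)=(2\alpha+o(1))N\log N.
\]
\end{prop}

The proof is in Appendix~\ref{app:examples}. For a species tree whose internal edges all have length $x$ in coalescent units, $b^2=n\lambda x^2$. The leading term is then $N\log\left(1/(nN^2x^2)\right)$. It falls linearly in $\log n$ as $nx^2$ increases from order $N^{-4}$ to order $N^{-2}$.

\subsection{A radiation of sister pairs}

The interpolation can also be abrupt.

\begin{prop}\label{prop:cherry}
Let $N$ be even and $\mu=b\sum_{k=1}^{N/2}\one_{\{2k-1,2k\}}$, where $b=\sqrt{\beta\log N}$ and $\beta>0$ is fixed. Then
\[
\frac{k_e(\mu)}{N\log N}\longrightarrow
\begin{cases}2,&\text{if }\beta<2,\\ 1,&\text{if }\beta>2.\end{cases}
\]
\end{prop}

This is also proved in Appendix~\ref{app:examples}. Below the threshold, the sister pairs have no effect on the leading term. Above it, the leading term is that of a star on $N/2$ taxa.

\section{Choosing a bias correction in practice}\label{sec:practice}

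\subsection{Least favorable bias corrections}

Following \citep{MAR}, put $c_{llf}=\inf_\mu2k_e(\mu)$ and $c_{ulf}=\sup_\mu2k_e(\mu)$. The next result holds for every $N\ge3$. It confirms, for our model, the direction of the bias found in \citep{jhwueng}.

\begin{prop}\label{prop:strict}
For every $\mu\in\U$, we have $k_e(\mu)>N-2$. If $\mu$ is binary, then $k_e(t\mu)\to N-2$ as $t\to\infty$.
\end{prop}

\begin{proof}
We use Theorem~2 of \citep{hansen} and the description following it. The nearest point map onto a nonempty closed set is almost everywhere the gradient of a convex function $\psi$. Its degrees of freedom equal the integral of the density of $z$ against the nonnegative measure $\Delta\psi$. The absolutely continuous part of this measure has as its density the pointwise divergence of the nearest point map.

Suppose that $J^{1/2}\nu$ is nearest to $z$, and that the topology $T$ of $\nu$ has a node $C$ with children $A_1,\dots,A_c$, $c\ge3$. By optimality, the functional $x\mapsto(z-J^{1/2}\nu)^TJ^{1/2}x$ vanishes on $L_T$ and is nonpositive at each $\one_{A_i\cup A_j}$. However,
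\[
\sum_{i<j}\one_{A_i\cup A_j}=\one_C+(c-2)\sum_i\one_{A_i}\in L_T.
\]
(For $c=3$ this is the balancing relation of tree space as a Bergman fan \citep{ardila}.) So the functional vanishes at $\one_{A_1\cup A_2}\notin L_T$. It follows that $z$ is orthogonal to the nonzero component of $J^{1/2}\one_{A_1\cup A_2}$ perpendicular to $J^{1/2}L_T$.

Outside finitely many hyperplanes, then, $\widehat\mu$ is binary, and the nearest point is given by one of finitely many orthogonal projections of rank $N-2$. The regions on which these apply are semialgebraic. Hence the divergence is $N-2$ almost everywhere, and $k_e(\mu)\ge N-2$.

Equality would force the singular part of $\Delta\psi$ to vanish, so that $\Delta\psi=N-2$. By Weyl's lemma $\psi$ would be analytic, and the nearest point map would be a single projection of rank $N-2$. This is impossible, because $\mathcal M_0$ contains every $J^{1/2}\one_{\{i,j\}}$ and so spans a space of dimension $\binom N2-1>N-2$.

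If $\mu$ has binary topology $T$, then $\mathcal M_0$ agrees with $J^{1/2}L_T$ on a ball about $tJ^{1/2}\mu$ of radius proportional to $t$. The limit follows by dominated convergence, since $0\le G(\widehat\mu-t\mu)\le2|\xi|^2$.
\end{proof}

Combining this with Theorem~\ref{thm:main}, the bound $H\le2N\ell$ and Proposition~\ref{prop:star} gives both corrections.

\begin{corollary}\label{cor:lf}
We have $c_{llf}=2(N-2)$, and this infimum is not attained. As $N\to\infty$,
\[
c_{ulf}=(4+o(1))N\log N\qquad\text{and}\qquad \frac{2k_e(0)}{c_{ulf}}\to1.
\]
\end{corollary}

Thus a simulation at the star tree alone estimates the upper least favorable correction to leading order. No search over generating trees is needed.

\subsection{Selecting between a resolved tree and a polytomy}

Suppose that the star tree generates the data, and that we compare $\mathcal M_0$ with the polytomy model $\{0\}$. With a constant bias correction $c$, the larger model is selected when $\Lambda(0)>c$. The variable $\sqrt{\Lambda(0)}=\sup\{G(\nu):\nu\in\U,\ \|\nu\|\le1\}$ is a $1$-Lipschitz function of $\xi$, so its variance is at most $1$. By Proposition~\ref{prop:star}, $\Lambda(0)/(2N\log N)\to1$ in probability.

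The AIC therefore selects a spurious, fully resolved tree with probability tending to one. With either $2k_e(0)$ or $c_{ulf}$ as the correction, the polytomy is selected with probability tending to one.

\section{Discussion}

On three taxa, estimating the topology adds less than half a parameter at the star tree. On many taxa it multiplies the parameter count by about $2\log N$. Theorem~\ref{thm:main} attributes the excess to the polytomies of an effective tree, with a large polytomy of $c$ children contributing about $2c\log c$.

These results have two limitations. For the coalescent, the limit $n\to\infty$ is taken before $N\to\infty$, and all edge lengths are of order $n^{-1/2}$. A tree that also has edges of fixed positive length has a different information matrix, which we have not analyzed. The least squares model has no such restriction. Second, the relative error bounds tend to zero slowly. For moderate $N$, the formula describes how the correction depends on the tree, and numerical values should be obtained by simulation.

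We have not determined the coefficient of $N\log\log N$ at the star tree, or whether the star tree is exactly least favorable for every $N$.

\appendix

\section{Derivation of the local species tree model}\label{app:msc}

\begin{proof}[Proof of Proposition~\ref{prop:msc}]
In this proof, implied constants may depend on $N$ and $\mu$. Let $\theta(u)$ be the gene tree distribution for the species tree $u$ of \eqref{eq:tree}, with $c=0$, and put $K=\binom N2$. The distribution $\theta(0)$ is that of Kingman's coalescent, and all its entries are positive. Under that coalescent, let $\pi_{ij}(\gamma)$ be the probability that $i$ and $j$ are the first pair to coalesce, given the gene tree topology $\gamma$.

\smallskip
\emph{The information matrix.} Lineages $i$ and $j$ share a population below the root for time $u_{ij}$. With probability $u_{ij}+O(|u|^2)$, theirs is the only coalescence below the root. In that case the gene tree has the Kingman distribution conditioned on this first coalescence, namely $K\pi_{ij}(\gamma)\theta_\gamma(0)$. Two or more coalescences below the root have probability $O(|u|^2)$. Hence
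\begin{equation}\label{eq:expand}
\theta(u)=\theta(0)+\dot\theta(u)+O(|u|^2),\qquad
\dot\theta(u)_\gamma=\theta_\gamma(0)\sum_{i<j}u_{ij}\left(K\pi_{ij}(\gamma)-1\right).
\end{equation}
The multinomial information form at $\theta$ is $\sum_\gamma v_\gamma^2/\theta_\gamma$. Its pullback by $\dot\theta$ at $\theta(0)$ has matrix $F=K^2\E(\pi\pi^T)-\one\one^T$, with expectation under $\theta(0)$.

Put $q_N=\E|\pi|^2$. The entries of $\pi$ sum to one. They are supported on the two-element clades of $\gamma$, which are disjoint. By exchangeability,
\[
F=Kq_NI+K(1-q_N)\binom{N-2}2^{-1}D-\one\one^T,
\]
where $D=I-B^TB+\one\one^T$ is the indicator matrix of disjoint pairs. On the ranges of $P_0$, $P-P_0$ and $I-P$, the matrix $D$ has eigenvalues $\binom{N-2}2$, $3-N$ and $1$. Thus $F=\lambda J$, provided that $q_N=q$.

\smallskip
\emph{The value of $q_N$.} A randomly chosen child of the root of a Kingman tree has size $a$ uniform on $\{1,\dots,N-1\}$, and its subtree is again a Kingman tree \citep{harding}. Given $\gamma$, all compatible orders of the coalescences are equally likely. So the first coalescence lies in this subtree with probability $(a-1)/(N-2)$, independently of the order within the subtree. With $q_2=1$, it follows that
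\[
(N-1)(N-2)^2q_N=2\sum_{a=2}^{N-1}(a-1)^2q_a,\qquad N\ge3.
\]
Thus $q_3=1$, and subtracting consecutive equations gives
\[
\frac{q_{N+1}}{q_N}=\frac{(N-1)^2+1}{N(N-1)}.
\]
This proves $q_N=q$. It also shows that $(N+1)q_{N+1}/(Nq_N)=1+2/(N^3-N^2)>1$. Hence $q\ge3/N$, or equivalently $1-q\le q(N-3)/3$. Then $\lambda\rho\ge Kq/3$ and $\lambda\le4Kq/3$, so $\rho\ge\frac14$. Since $q\le1$, we also have $\rho\le1$.

\smallskip
\emph{Convergence.} We follow Chernoff's argument \citep{chernoff}. An edge of length $b$ gives some rooted triple a probability of at least $1-\frac23e^{-b}$, compared with $\frac13$ on the star tree. Thus $|u|=O(|\theta(u)-\theta(0)|)$ whenever $\theta(u)$ is close to $\theta(0)$. By \eqref{eq:expand}, the closure of the model, centered at $\theta(0)$ and scaled by $\sqrt n$, converges on bounded sets to $\dot\theta(\U)$.

Let $\theta_n=\theta(\mu/\sqrt{n\lambda})$. Pinsker's inequality and the definition of $\widehat\theta_n$ give
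\[
|\bar{\mathcal Z}_n-\widehat\theta_n|^2\le2\,\mathrm{KL}(\bar{\mathcal Z}_n\,\|\,\widehat\theta_n)\le2\,\mathrm{KL}(\bar{\mathcal Z}_n\,\|\,\theta_n)=O(|\bar{\mathcal Z}_n-\theta_n|^2).
\]
Hence $\sqrt n(\widehat\theta_n-\theta_n)$ is tight. The integrand in \eqref{eq:aicg} is $O(n|\bar{\mathcal Z}_n-\theta_n|^2)$, and so it is uniformly integrable.

Uniformly over $\theta$ within $O(n^{-1/2})$ of $\theta(0)$, the objective $2n\,\mathrm{KL}(\bar{\mathcal Z}_n\,\|\,\theta)$ differs by $o_p(1)$ from the squared Mahalanobis distance. The central limit theorem, and the almost sure uniqueness of the nearest point in the limiting cone, now show that the integrand converges in distribution to $G(\widehat\mu-\mu)$. Uniform integrability gives convergence of the expectations.
\end{proof}

\section{Derivations for the example trees}\label{app:examples}

In both proofs $\frac12\le s\le2$, and $\omega=\omega_s$ is normalized so that $x=\omega-\mu$ is orthogonal to $\one$. By \eqref{eq:near}, $|x|^2\le16N\ell$. Families are those of $\omega$. If $i$ and $i'$ lie in two members of one family, then $\omega_{ij}=\omega_{i'j}$ for every $j$ outside those two members.

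\begin{proof}[Proof of Proposition~\ref{prop:cat}]
Here $\mu_{ij}=b(N-\max(i,j))$. Round $N-\max(i,j)$ down to a multiple of $h=\lceil N^\alpha\rceil$. This merges runs of $h$ consecutive nodes, with at most one shorter run. By Stirling's formula, the resulting tree has $H\ge2N\log h-O(N)$. Its squared distance from $\mu$ is at most $N^2h^2b^2=O(N)$. Since $sH(\omega)\ge\Psi_s(\mu)$, we get $H(\omega)\ge2\alpha N\ell-O(N)$.

For the reverse bound, call a taxon $i$ \emph{good} if $i\ge N/\ell$ and $\sum_jx_{ij}^2\le\ell^2$. All but $O(N/\ell)$ taxa are good. Suppose that good taxa $i<i'$ lie in different members of a usable family. At least $N/(2\ell)$ taxa $j<i$ lie outside these two members, and each satisfies $x_{i'j}-x_{ij}=b(i'-i)$. Therefore
\[
\frac N{2\ell}\,b^2(i'-i)^2\le4\ell^2,\qquad\text{so}\qquad i'-i\le\sqrt8\,\ell^{3/2}N^\alpha.
\]
At most $g_0=4\ell^{3/2}N^\alpha$ members of a usable family can thus contain a good taxon. If $g>2g_0$, at least half the members contain none, so such families have $O(N/\ell)$ members in total. By \eqref{eq:usable},
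\[
H(\omega)\le2N\log(2g_0)+O(N\log\ell)=2\alpha N\ell+O(N\log\ell).
\]
Now apply \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cherry}]
Here implied constants may depend on $\beta$. We show that, uniformly in $s$,
\begin{equation}\label{eq:cherry}
\frac{\Psi_s(\mu)}{N\ell}\longrightarrow\max\left(2s-\frac\beta2,\ s\right).
\end{equation}
The candidates $0$ and $\mu$ give the lower bound.

For the upper bound, call a sister pair \emph{split} if some member of a usable family contains exactly one of its taxa. Let $\kappa\le N/2$ be the number of split pairs. Each such member contains either a whole unsplit pair or a taxon of a split pair. The usable families therefore have at most $N/2+\kappa$ members, and \eqref{eq:usable} gives
\[
H(\omega)\le(N+2\kappa)\ell+o(N\ell).
\]

Label each split pair $\{i,j\}$ so that a member $A$ of a usable family contains $i$ but not $j$. Choose $g-2$ other members of that family not containing $j$. In each, take the taxon $i'$ that has the same rank as $i$ has in $A$. Then $x_{i'j}-x_{ij}=b$. Define
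\[
y=\sum_{\text{split }\{i,j\}}\left(\frac1{g-2}\sum_{i'}\one_{\{i',j\}}-\one_{\{i,j\}}\right),
\]
so that $y^Tx=\kappa b$. No pair $\{i',j\}$ is a sister pair, and each occurs at most twice. Since $g\ge m^2$, this gives $|y|^2\le(1+o(1))\kappa$. A taxon serves as $i'$ at most $g-1$ times, and the weights at $j$ in each summand cancel. So the entries of $By$ are bounded by $2$ in absolute value, and $|Py|=O(1)$ by \eqref{eq:P}.

Since $|(I-P)x|\le\|x\|$, we obtain $\kappa b\le|y|\,\|x\|+O(|x|)$. Hence
\[
\|x\|^2\ge2b|y|\,\|x\|-b^2|y|^2\ge\kappa\beta\ell-o(N\ell).
\]
Thus $\Psi_s(\mu)\le sN\ell+\kappa(2s-\beta)\ell+o(N\ell)$. Maximizing over $0\le\kappa\le N/2$ proves \eqref{eq:cherry}.

If $\beta\ne2$, the limit in \eqref{eq:cherry} is linear near $s=1$, with slope $2$ for $\beta<2$ and slope $1$ for $\beta>2$. The numbers $H(\omega_{1\pm\varepsilon})/(N\ell)$ are subgradients of the convex functions $s\mapsto\Psi_s(\mu)/(N\ell)$ at points tending to $1$. They therefore converge to that slope, and \eqref{eq:main2} completes the proof.
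\end{proof}

\end{document}
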